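\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{A short proof of the local exact controllability of micropolar fluids to zero-velocity trajectories with one control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guerrero and Cornilleau proved that the micropolar fluid system is locally exactly controllable to regular trajectories with zero fluid velocity. The control acts only on the angular velocity in dimension $3$, and only on the fluid velocity in dimension $2$, where the target is the null state. We give one short proof of both results, in bounded connected domains of class $C^3$. The only Carleman estimate it needs is the elementary one for compactly supported functions, which we prove.
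\end{abstract}

\tableofcontents

\section*{Introduction}

Fix $d\in\{2,3\}$, a time $T>0$, a bounded connected open set $\Omega\subset\R^d$ of class $C^3$ and a nonempty open set $\cO\subset\Omega$. Write $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. A micropolar fluid (see \cite{L}) has a velocity $y\in\R^d$, a pressure $p$ and an angular velocity $\omega\in\R^{2d-3}$. Under the action of controls $u$ and $v$, they obey
\begin{equation}\label{system}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=P_1\omega+\one_{\cO}u,\qquad \nabla\cdot y=0&\text{in }Q,\\[2pt]
\omega_t-\Delta\omega-(d-2)\nabla(\nabla\cdot\omega)+(y\cdot\nabla)\omega=\nabla\times y+\one_{\cO}v&\text{in }Q,\\[2pt]
y=0,\qquad\omega=0&\text{on }\Sigma,\\[2pt]
y(0)=y_0,\qquad\omega(0)=\omega_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
For $d=3$, $P_1\omega=\nabla\times\omega$. For $d=2$, $P_1\omega=(\partial_2\omega,-\partial_1\omega)$ and $\nabla\times y=\partial_1y_2-\partial_2y_1$. With $\nu$ the outer normal, we set
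$$
H=\{y\in L^2(\Omega)^d:\ \nabla\cdot y=0,\ y\cdot\nu=0\text{ on }\partial\Omega\},\qquad V=H\cap H^1_0(\Omega)^d .
$$

The targets are the solutions $(0,\overline p,\overline\omega)$ of \eqref{system} with $u=v=0$, zero fluid velocity and
\begin{equation}\label{target}
\overline\omega\in L^2(0,T;H^3(\Omega))\cap H^1(0,T;H^1_0(\Omega)).
\end{equation}
\emph{Local exact controllability} to such a trajectory at time $T$ means the following. There is $\delta>0$ such that, whenever $(y_0,\omega_0)\in V\times H^1_0(\Omega)$ and
$$
\|(y_0,\omega_0-\overline\omega(0))\|_{V\times H^1(\Omega)}\le\delta,
$$
some control yields a solution of \eqref{system} with $y(T)=0$ and $\omega(T)=\overline\omega(T)$. Our solutions will be strong: $(y,\omega)\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$.

We give a new proof of the two theorems of Guerrero and Cornilleau \cite{GC}.

\begin{theorem}\label{T3}
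Let $d=3$ and let $(0,\overline p,\overline\omega)$ be a trajectory satisfying \eqref{target}. System \eqref{system} is locally exactly controllable to it at time $T$ with $u=0$ and $v\in L^2(Q)$.
\end{theorem}

\begin{theorem}\label{T2}
Let $d=2$ and $\overline\omega\equiv0$. System \eqref{system} is locally exactly controllable to the null trajectory at time $T$ with $v=0$ and $u\in L^2(Q)$.
\end{theorem}

With both controls, general regular trajectories were treated by Fern\'andez-Cara and Guerrero \cite{FCG}. With one control, the only earlier proof we know is that of \cite{GC}. As in Coron and Guerrero \cite{CG}, it removes the pressure by differentiating the adjoint system, which destroys the boundary conditions. It therefore uses the Carleman estimates with nonhomogeneous boundary data of \cite{IPY} (for $d=3$) and \cite{FGGP} (for $d=2$), and absorbs the traces through weighted $H^3$ or $H^4$ estimates. Controls are then built in weighted spaces, and an inverse mapping theorem concludes. Recent works on other coupled fluids also rest on estimates up to the boundary: a Carleman estimate with a trace term in \cite{RT}, and a spectral inequality for the Stokes operator in \cite{HS}.

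We also start from the adjoint of the linearized system, but we need it only without source terms and on short intervals $[t^*-\tau,t^*]\subset[T/2,T]$. After reversing time and setting $a(t)=\overline\omega(t^*-t)$, it reads
\begin{equation}\label{adjoint}
\left\{\begin{array}{ll}
\varphi_t-\Delta\varphi+\nabla\pi=P_1\psi-\sum_j\psi_j\nabla a_j,\qquad\nabla\cdot\varphi=0&\text{in }(0,\tau)\times\Omega,\\[2pt]
\psi_t-\Delta\psi-(d-2)\nabla(\nabla\cdot\psi)=\nabla\times\varphi&\text{in }(0,\tau)\times\Omega,\\[2pt]
\varphi=0,\qquad\psi=0&\text{on }(0,\tau)\times\partial\Omega.
\end{array}\right.
\end{equation}
The main point is that no Carleman estimate is needed at the boundary. We look at $(\varphi,\psi)$ near the time at which a weighted norm of it is largest. Near that time its frequency is under control, so by Hardy's inequality it cannot concentrate in a very thin boundary layer. We cut this layer off, and the Carleman weight makes the resulting error negligible. No trace term appears, and the two dimensions differ only by a few lines of algebra.

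Several ingredients are borrowed. The use of the divergence, the curl and the Laplacian in \S\ref{closed} follows \cite{GC,CG}. The Carleman computation is that of Fursikov and Imanuvilov \cite{FI}, in its easiest case. Selecting a maximum point of a weighted quantity is a familiar device of blow-up analysis (compare \cite{PQS}); here it plays the role of the frequency splitting of Lebeau and Robbiano \cite{LR}. The nonlinear step is a known time iteration, related to the method of \cite{LTT}; see \cite{ACU}, the survey \cite{M}, and \cite{HS} for the Boussinesq system. Our contribution is the boundary layer argument of \S\ref{proofobs}. It bypasses the Carleman inequalities with source terms of \cite{GC}, which we neither use nor reprove.

Section~\ref{S1} establishes the observability of \eqref{adjoint}, and Section~\ref{S2} deduces both theorems. The appendix contains three routine estimates. Apart from textbook inequalities and functional analysis, we quote only the elliptic regularity \eqref{elliptic} and the existence of the function $\eta$ in \eqref{eta}.

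\section{Carleman estimate and observability}\label{S1}

\subsection{Statement of the inequalities}

From now on the assumptions of Theorem~\ref{T3} or of Theorem~\ref{T2} are in force. The constants $C$, and those implied by $\lesssim$, depend only on $\Omega$, $\cO$, $T$ and $\overline\omega$.

Let $X=H\times L^2(\Omega)^{2d-3}$ and $Y=V\times H^1_0(\Omega)^{2d-3}$, with $\|U\|_Y=\|\nabla U\|_{L^2(\Omega)}$. Let $\PP$ be the orthogonal projector of $L^2(\Omega)^d$ onto $H$, and set
$$
\mathcal Lw=-\Delta w-(d-2)\nabla(\nabla\cdot w),\qquad A(y,w)=(-\PP\Delta y,\mathcal Lw),\qquad D(A)=Y\cap H^2(\Omega).
$$
The operator $A$ is self-adjoint and positive on $X$, with compact inverse and $D(A^{1/2})=Y$. The regularity theory of the stationary Stokes and Lam\'e systems (\cite[Ch.~I, \S2]{Temam}, \cite[Ch.~4]{McL}) gives, for $U\in D(A)$ and $k=0,1$,
\begin{equation}\label{elliptic}
AU=(\PP F_0,F_1),\quad (F_0,F_1)\in H^k(\Omega)\quad\Longrightarrow\quad\|U\|_{H^{k+2}(\Omega)}\lesssim\|(F_0,F_1)\|_{H^k(\Omega)} .
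\end{equation}
On a compact interval $I$, solutions are taken in $E(I)=L^2(I;D(A))\cap H^1(I;X)\subset C(I;Y)$, with the norm
$$
\|z\|_{E(I)}=\|z\|_{L^2(I;H^2(\Omega))}+\|z_t\|_{L^2(I;X)}+\max_{t\in I}\|z(t)\|_Y .
$$

By \eqref{target} and interpolation, $\overline\omega$ is continuous with values in $H^2(\Omega)$. It also solves $\overline\omega_t+\mathcal L\overline\omega=0$ with Dirichlet conditions, so for $t>0$ it is smooth with values in $D(\mathcal L^2)\subset H^3(\Omega)$. Thus
\begin{equation}\label{regtarget}
\overline\omega\in C([0,T];H^2(\Omega))\cap C^1([T/2,T];H^3(\Omega)).
\end{equation}
In particular $|\nabla a|+|\nabla a_t|\lesssim1$ in \eqref{adjoint}.

Fix a ball $\Omega_0$ with $\overline\Omega_0\subset\cO$. By \cite{FI} (see also \cite[Theorem 9.4.3]{TW}), there is $\eta\in C^2(\overline\Omega)$ with
\begin{equation}\label{eta}
\eta>0\text{ in }\Omega,\qquad\eta=0\text{ on }\partial\Omega,\qquad\nabla\eta\ne0\text{ in }\overline\Omega\setminus\Omega_0 .
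\end{equation}
Put $m=1+\max_{\overline\Omega}(2|\nabla^2\eta|+|\Delta\eta|)$ and fix $\lambda\ge1$ such that $\lambda|\nabla\eta|^2>m$ in $\overline\Omega\setminus\Omega_0$. Our weight is
$$
\alpha(x)=e^{\lambda\eta(x)}-1 .
$$
It does not depend on time and it vanishes on $\partial\Omega$. In this section, $\|\cdot\|$ is the norm of $L^2(\R\times\Omega)$.

\begin{proposition}\label{carleman}
There is $s_0\geq 1$ such that
$$
s^{3/2}\|e^{s\alpha}w\|+s^{1/2}\|e^{s\alpha}\nabla w\|\lesssim\|e^{s\alpha}(w_t-\gamma\Delta w)\|+s^{3/2}\|e^{s\alpha}w\|_{L^2(\R\times\Omega_0)}
$$
for $s\ge s_0$, $\gamma\in\{1,2\}$ and every $w\in H^1(\R\times\Omega)$ with compact support in $\R\times\Omega$ and $\Delta w\in L^2(\R\times\Omega)$.
\end{proposition}

For a solution $U=(\varphi,\psi)$ of \eqref{adjoint}, the observed component is
$$
\theta=\psi\quad\text{if }d=3,\qquad\qquad\theta=\varphi\quad\text{if }d=2 .
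$$

\begin{proposition}\label{obs}
There is $\tau_*\in(0,\min(1,T/2)]$ such that, if $0<\tau\le\tau_*$ and $[t^*-\tau,t^*]\subset[T/2,T]$, every solution $U\in E([0,\tau])$ of \eqref{adjoint} satisfies
$$
\|U(\tau)\|_Y\lesssim e^{(2/\tau)^9}\|\theta\|_{L^2((0,\tau)\times\cO)} .
$$
\end{proposition}

The exponent $9$ is chosen for convenience; any exponent would serve in Section~\ref{S2}.

\subsection{Proof of Proposition \ref{carleman}}

By rescaling time and mollifying, we may assume that $\gamma=1$ and that $w$ is smooth. Set
$$
g=e^{s\alpha}w,\qquad c=\lambda e^{\lambda\eta}(m-\Delta\eta),\qquad b=\Delta\alpha+c=\lambda e^{\lambda\eta}(\lambda|\nabla\eta|^2+m)\in C^1(\overline\Omega).
$$
Then $M_1+M_2=e^{s\alpha}(w_t-\Delta w)+scg$, where
$$
M_1=-\Delta g-s^2|\nabla\alpha|^2g,\qquad M_2=g_t+2s\nabla\alpha\cdot\nabla g+sbg .
$$
We integrate by parts over $\R\times\Omega$. There are no boundary terms and $\iint M_1g_t=0$, so
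\begin{align*}
\iint M_1M_2={}&s\iint\big[2\nabla^2\alpha(\nabla g,\nabla g)+c|\nabla g|^2\big]\\
&+s^3\iint\big[2\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-c|\nabla\alpha|^2\big]g^2+s\iint g\,\nabla b\cdot\nabla g .
\end{align*}
Here $\nabla^2\alpha=\lambda e^{\lambda\eta}(\lambda\nabla\eta\otimes\nabla\eta+\nabla^2\eta)$. By the choice of $m$, the first bracket is at least $|\nabla g|^2$. The second is at least $2\lambda e^{\lambda\eta}|\nabla\alpha|^2(\lambda|\nabla\eta|^2-m)$, a continuous function on $\overline\Omega$ which is positive on the compact set $\overline\Omega\setminus\Omega_0$. Since $2\iint M_1M_2\le\|M_1+M_2\|^2$, we obtain
$$
s^3\|g\|^2+s\|\nabla g\|^2\lesssim\|e^{s\alpha}(w_t-\Delta w)\|^2+s^3\|g\|^2_{L^2(\R\times\Omega_0)}+s^2\|g\|^2+\|\nabla g\|^2 .
$$
The last two terms are absorbed for large $s$, and $e^{s\alpha}|\nabla w|\lesssim|\nabla g|+s|g|$ concludes the proof.\qed

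\subsection{Proof of Proposition \ref{obs}}\label{proofobs}

\subsubsection{A parabolic system without pressure}\label{closed}

We define a vector $W$, whose components are constant linear combinations of space derivatives of $U$ of order at most $2$, such that
\begin{gather}
|W_t-\Gamma\Delta W|+|\Delta U|\lesssim|W|+|\nabla W|\quad\text{a.e. in }(0,\tau)\times\Omega,\label{W1}\\
W=\mathcal R\theta .\label{W2}
\end{gather}
Here $\Gamma$ is a constant diagonal matrix with diagonal entries in $\{1,2\}$, and $\mathcal R$ is a differential operator in $(t,x)$ with constant coefficients, of order at most $3$. The identities below hold in the sense of distributions, and $W(t)\in H^1(\Omega)$ for $t>0$ by Lemma~\ref{smoothing}.

\emph{For $d=3$}, take $W=(\psi,q,r,\zeta)$ with $q=\nabla\cdot\psi$, $r=\nabla\times\psi$ and $\zeta=\nabla\times\varphi$. From \eqref{adjoint},
\begin{align*}
\psi_t-\Delta\psi&=\nabla q+\zeta,& q_t-2\Delta q&=0,\\
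r_t-\Delta r&=\nabla\times\zeta,&\zeta_t-\Delta\zeta&=\nabla\times r-\textstyle\sum_j\nabla\psi_j\times\nabla a_j .
\end{align*}
Together with $\Delta\varphi=-\nabla\times\zeta$ and $\Delta\psi=\nabla q-\nabla\times r$, this gives \eqref{W1}. The first equation expresses $\zeta$ in terms of $\psi$, which gives \eqref{W2}.

\emph{For $d=2$}, take $W=(\Delta\varphi,\Delta\psi)$. Since $a=0$ and $\nabla\cdot P_1\psi=0$, we have $\Delta\pi=0$. Hence
$$
(\partial_t-\Delta)\Delta\varphi=P_1\Delta\psi,\qquad(\partial_t-\Delta)\Delta\psi=\nabla\times\Delta\varphi,
$$
which gives \eqref{W1}. The curl of the equation for $\varphi$ is $\Delta\psi=-(\partial_t-\Delta)\nabla\times\varphi$, which gives \eqref{W2}.

The dimension plays no further role.

\subsubsection{Choice of a time and estimates of $U$}

By Lemma~\ref{smoothing}, $\|U(\tau)\|_Y\lesssim\|U(\tau/2)\|_Y$, so we may assume $U(\tau/2)\neq0$. The continuous function
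$$
t\longmapsto e^{-t^{-9}}\|U(t)\|_Y
$$
tends to $0$ as $t\to0$. It therefore attains its maximum over $(0,\tau/2]$ at some time $h$. We normalize $U$ so that $\|U(h)\|_Y=1$. Then $\|U(\tau/2)\|_Y\le e^{(2/\tau)^9}e^{-h^{-9}}$, and it suffices to prove
\begin{equation}\label{goal}
\Theta:=\|\theta\|_{L^2((0,\tau)\times\cO)}\ge e^{-h^{-9}} .
\end{equation}
As $h\le\tau_*/2$, we can make $h$ as small as we wish by the choice of $\tau_*$, and we do so without further comment. We fix a rate in time, a Carleman parameter and a layer thickness:
$$
\kappa=10h^{-10},\qquad s=h^{-7},\qquad\varepsilon=h^6 .
$$
What matters is that, as $h\to0$,
\begin{equation}\label{scales}
\varepsilon\kappa^{1/2}\ll1,\qquad\kappa\ll s^{3/2},\qquad s\varepsilon=1/h,\qquad s\ll\kappa h^2\ll h^{-9}.
\end{equation}
Let $J_k=(h-kh^2,h+kh^2)\subset(0,\tau)$ for $k=1,2,3$, and let $J_0=(h-1/\kappa,h)\subset J_1$.

If $h-3h^2\le t\le h$, the definition of $h$ gives
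$$
\|U(t)\|_Y\le e^{t^{-9}-h^{-9}}\le e^{9t^{-10}(h-t)}\le e^{\kappa(h-t)} .
$$
If $t\ge h$, then $\|U(t)\|_Y\lesssim1$ by Lemma~\ref{smoothing}. Applying that lemma between $t-1/\kappa$ and $t$, we deduce
\begin{equation}\label{upper}
\|U(t)\|_{H^2(\Omega)}\lesssim\kappa^{1/2}e^{\kappa|t-h|},\qquad\|W(t)\|_{H^1(\Omega)}\lesssim\kappa\,e^{\kappa|t-h|}\qquad(t\in J_2).
\end{equation}
Applying it from the time $h-3h^2$, we get $\|U_t\|_{L^2(J_2;H^2(\Omega))}\lesssim h^{-2}e^{3\kappa h^2}$. With \eqref{upper}, this yields the crude space-time bound
\begin{equation}\label{crude}
\|W\|_{H^1(J_2\times\Omega)}\le e^{Ch^{-8}} .
\end{equation}

Next, $U$ does not concentrate near the boundary. For $t\in J_0$, Lemmas~\ref{smoothing} and~\ref{layer} and \eqref{upper} give
$$
1=\|U(h)\|_Y\lesssim\|U(t)\|_Y\lesssim\|\Delta U(t)\|_{L^2(\{\alpha>3\varepsilon\})}+\varepsilon\kappa^{1/2}.
$$
The last term is small. Using \eqref{W1} and integrating over $J_0$, we find
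\begin{equation}\label{lower}
\big\||W|+|\nabla W|\big\|_{L^2(J_0\times\{\alpha>3\varepsilon\})}\gtrsim\kappa^{-1/2}\gtrsim h^5 .
\end{equation}

\subsubsection{Estimate of $W$ away from the boundary}

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$
\chi(x)=\chi_0\big(\alpha(x)/\varepsilon\big),\qquad\rho(t)=\big(e^{-2\kappa|t-h|}-e^{-2\kappa h^2}\big)_+,\qquad Z=\rho\chi W .
$$
We have $|\nabla\chi|+|\Delta\chi|\lesssim\varepsilon^{-2}\one_{\{\alpha\le2\varepsilon\}}$. The function $\rho$ is Lipschitz, vanishes outside $J_1$, and satisfies $|\rho'|=2\kappa(\rho+e^{-2\kappa h^2})$ a.e.\ in $J_1$. Thus $Z$, extended by zero, has compact support in $\R\times\Omega$. By \eqref{crude} and \eqref{W1}, $Z\in H^1$ and $\Delta Z\in L^2$. Moreover
$$
Z_t-\Gamma\Delta Z=\rho\chi(W_t-\Gamma\Delta W)+\rho'\chi W-\rho\,\Gamma\big(2(\nabla\chi\cdot\nabla)W+W\Delta\chi\big).
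$$
Since $\rho\chi|\nabla W|\le|\nabla Z|+\rho|\nabla\chi||W|$, inequality \eqref{W1} implies, in $J_1\times\Omega$,
\begin{equation}\label{PZ}
|Z_t-\Gamma\Delta Z|\lesssim\kappa|Z|+|\nabla Z|+\varepsilon^{-2}\one_{\{\alpha\le2\varepsilon\}}\,\rho\,(|W|+|\nabla W|)+\kappa e^{-2\kappa h^2}|W| .
\end{equation}
We apply Proposition~\ref{carleman} to each component of $Z$. The four terms on the right of \eqref{PZ}, multiplied by $e^{s\alpha}$ and measured in $L^2(J_1\times\Omega)$, are treated as follows.
\begin{itemize}
\item The first two are absorbed by the left-hand side, because $\kappa\ll s^{3/2}$ and $s\gg1$.
\item By \eqref{upper}, $\rho(t)\|W(t)\|_{H^1(\Omega)}\lesssim\kappa$. So the third is $\lesssim\varepsilon^{-2}\kappa e^{2s\varepsilon}\lesssim h^{-22}e^{2/h}$.
\item By \eqref{upper} and \eqref{scales}, the fourth is $\lesssim\kappa^2e^{Cs-\kappa h^2}\le1$.
\end{itemize}
On $J_0\times\{\alpha>3\varepsilon\}$ we have $\chi=1$, $\rho\gtrsim1$ and $e^{s\alpha}\ge e^{3/h}$. With \eqref{lower}, we conclude that
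$$
h^5e^{3/h}\lesssim\|e^{s\alpha}Z\|+\|e^{s\alpha}\nabla Z\|\lesssim h^{-22}e^{2/h}+e^{Cs}\|W\|_{L^2(J_1\times\Omega_0)} .
$$
Since $1\le h^{-22}e^{2/h}\ll h^5e^{3/h}$, it follows that
\begin{equation}\label{local}
\|W\|_{L^2(J_1\times\Omega_0)}\ge e^{-Ch^{-7}} .
\end{equation}

\subsubsection{Estimate of the local term}

Choose $\sigma\in C_c^\infty(J_2\times\cO)$ equal to $1$ on $J_1\times\Omega_0$, with $\|\sigma\|_{C^3}\lesssim h^{-6}$. By \eqref{W2}, for every test function $F$ on $\R^{1+d}$,
$$
\Big|\iint\sigma W\cdot F\Big|=\Big|\iint\theta\cdot\mathcal R^*(\sigma F)\Big|\lesssim h^{-6}\,\Theta\,\|F\|_{H^3(\R^{1+d})} .
$$
Hence $\|\sigma W\|_{H^{-3}(\R^{1+d})}\lesssim h^{-6}\Theta$. By \eqref{local}, interpolation and \eqref{crude},
$$
e^{-Ch^{-7}}\le\|\sigma W\|\le\|\sigma W\|_{H^{-3}(\R^{1+d})}^{1/4}\|\sigma W\|_{H^1(\R^{1+d})}^{3/4}\le e^{Ch^{-8}}\Theta^{1/4}.
$$
Therefore $\Theta\ge e^{-Ch^{-8}}\ge e^{-h^{-9}}$. This is \eqref{goal}, and Proposition~\ref{obs} is proved.\qed

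\section{Proof of Theorems \ref{T3} and \ref{T2}}\label{S2}

Let $z=(y,w)$ with $w=\omega-\overline\omega$, and call $f$ the active control. Set $Gf=(0,\one_\cO f)$ if $d=3$ and $Gf=(\PP(\one_\cO f),0)$ if $d=2$. Since $\nabla\overline p=P_1\overline\omega$, system \eqref{system} is equivalent to
\begin{equation}\label{nonlinear}
z_t+Az=B(t)z+Gf+N(z,z),
\end{equation}
with $z(0)=(y_0,\omega_0-\overline\omega(0))$, the pressure being recovered from the Helmholtz decomposition. Here
$$
B(t)z=\big(\PP P_1w,\ \nabla\times y-(y\cdot\nabla)\overline\omega(t)\big),\qquad N(z,\tilde z)=-\big(\PP(y\cdot\nabla)\tilde y,\ (y\cdot\nabla)\tilde w\big).
$$
By \eqref{regtarget} and the embedding $H^1(\Omega)\subset L^4(\Omega)$, we have $B\in C([0,T];\mathcal L(Y,X))$ and, uniformly in $I\subset[0,T]$,
\begin{equation}\label{bilinear}
\|N(z,\tilde z)\|_{L^2(I;X)}\lesssim\|z\|_{L^\infty(I;Y)}\|\tilde z\|_{L^2(I;H^2(\Omega))}\le\|z\|_{E(I)}\|\tilde z\|_{E(I)} .
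\end{equation}
We must steer every small $z(0)\in Y$ to $z(T)=0$.

\subsection{Null controllability of the linearized problem}

We first drop the quadratic term:
\begin{equation}\label{linear}
\hat z_t+A\hat z=B(t)\hat z+Gf .
\end{equation}

\begin{proposition}\label{lincontrol}
There is $K>0$ with the following property. Let $I=[t^*-\tau,t^*]\subset[T/2,T]$ with $0<\tau\le\tau_*$, and let $z_0\in Y$. Then there is $f\in L^2(I\times\cO)$ such that the solution of \eqref{linear} with $\hat z(t^*-\tau)=z_0$ satisfies
$$
\hat z(t^*)=0,\qquad\|f\|_{L^2(I\times\cO)}+\|\hat z\|_{E(I)}\le e^{K/\tau^9}\|z_0\|_Y .
$$
\end{proposition}

\begin{proof}
Let $U$ solve \eqref{adjoint} with $U(0)\in Y$. For any $f$, differentiating $(\hat z(t),U(t^*-t))_X$ and integrating over $I$ gives
\begin{equation}\label{duality}
(\hat z(t^*),U(0))_X=(z_0,U(\tau))_X+\int_0^\tau\!\!\int_\cO f(t^*-t)\cdot\theta(t).
\end{equation}
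By Proposition~\ref{obs}, the linear form $\theta|_{(0,\tau)\times\cO}\mapsto-(z_0,U(\tau))_X$ is well defined on a subspace of $L^2((0,\tau)\times\cO)$, with norm $\lesssim e^{(2/\tau)^9}\|z_0\|_Y$. The Riesz theorem provides $f$, obeying the same bound, for which the right-hand side of \eqref{duality} vanishes for all $U(0)\in Y$. Hence $\hat z(t^*)=0$. The bound on $\hat z$ follows from Lemma~\ref{energy}, and the multiplicative constants can be included in $K$ because $\tau\le1$.
\end{proof}

\subsection{Local controllability of the nonlinear problem}

Using the control of the linear problem in \eqref{nonlinear} produces a quadratic error.

\begin{lemma}\label{quadratic}
There is $C_0>0$ with the following property. If $\hat z$ solves \eqref{linear} on a compact interval $I\subset[0,T]$ and $\|\hat z\|_{E(I)}\le1/(8C_0)$, then \eqref{nonlinear} has a solution $z$ on $I$, with the same initial value and control, such that
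$$
\|z\|_{E(I)}\le2\|\hat z\|_{E(I)},\qquad\|z-\hat z\|_{E(I)}\le4C_0\|\hat z\|_{E(I)}^2 .
$$
\end{lemma}

\begin{proof}
Let $\Phi=\Phi(z,\tilde z)$ solve $\Phi_t+A\Phi=B\Phi+N(z,\tilde z)$ with zero initial value. By Lemma~\ref{energy} and \eqref{bilinear}, this bilinear map on $E(I)$ has norm at most some $C_0$ independent of $I$. Then $z\mapsto\hat z+\Phi(z,z)$ maps the closed ball of center $0$ and radius $2\|\hat z\|_{E(I)}$ into itself and is $\frac12$-Lipschitz there. Its fixed point is the required solution.
\end{proof}

We now correct this error on shorter and shorter intervals. For $k\ge0$, set
$$
\tau_k=(2/3)^{k/9}\tau_0,\qquad t_k=T-\sum_{j\ge k}\tau_j,\qquad I_k=[t_k,t_{k+1}],\qquad L_k=K\tau_k^{-9}=(3/2)^kL_0 ,
$$
where $\tau_0>0$ is so small that $\sum_k\tau_k\le\tau_*$ and $e^{L_0}\ge8C_0$. We construct $f$ and $z$ on $[0,t_k]$ by induction, in such a way that
\begin{equation}\label{induction}
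\|z(t_k)\|_Y\le e^{-6L_k}.
\end{equation}
On $[0,t_0]$ we take $f=0$. If $\delta$ is small enough, Lemmas~\ref{energy} and~\ref{quadratic} give a solution satisfying \eqref{induction} for $k=0$.

Assume \eqref{induction} for some $k$. Proposition~\ref{lincontrol} gives $f$ and $\hat z$ on $I_k$ with $\hat z(t_k)=z(t_k)$, $\hat z(t_{k+1})=0$ and
$$
\|f\|_{L^2(I_k\times\cO)}+\|\hat z\|_{E(I_k)}\le e^{-5L_k}\le1/(8C_0).
$$
Lemma~\ref{quadratic} continues $z$ to $I_k$, with $\|z\|_{E(I_k)}\le2e^{-5L_k}$ and
$$
\|z(t_{k+1})\|_Y\le4C_0e^{-10L_k}\le e^{-9L_k}=e^{-6L_{k+1}} .
$$
This closes the induction.

The pieces match at the times $t_k$, and $\sum_ke^{-5L_k}<\infty$. Hence $f$, extended by zero outside $\cO$, belongs to $L^2(Q)$, and $z\in E([0,T])$ solves \eqref{nonlinear}. Finally, \eqref{induction} gives $z(T)=0$. Theorems~\ref{T3} and~\ref{T2} are proved.\qed

\appendix
\section{Standard estimates}

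\begin{lemma}\label{energy}
Let $I=[t_0,t_1]$ have length at most $T$, and let $\mathcal B\in C(I;\mathcal L(Y,X))$ be bounded by $M$. For $z_0\in Y$ and $F\in L^2(I;X)$, the problem $z_t+Az=\mathcal Bz+F$, $z(t_0)=z_0$, has a unique solution in $E(I)$, and
$$
\|z\|_{E(I)}\le C(\Omega,T,M)\big(\|z_0\|_Y+\|F\|_{L^2(I;X)}\big).
$$
\end{lemma}

\begin{proof}
The scalar product of the equation with $Az$ gives
$$
\frac{d}{dt}\|A^{1/2}z\|_X^2+\|Az\|_X^2\le2M^2\|z\|_Y^2+2\|F\|_X^2 .
$$
Gronwall's lemma, \eqref{elliptic} and the equation yield the estimate, and hence uniqueness. The same computation applies to the Galerkin approximations built on the eigenvectors of $A$, which gives existence.
\end{proof}

\begin{lemma}\label{smoothing}
Let $U\in E([0,\tau])$ solve \eqref{adjoint}, where $[t^*-\tau,t^*]\subset[T/2,T]$. For $0\le t_0<t\le\tau$ and $k=1,2,3$,
$$
(t-t_0)^{(k-1)/2}\|U(t)\|_{H^k(\Omega)}+\|(\,\cdot-t_0)U_t\|_{L^2(t_0,\tau;H^2(\Omega))}\lesssim\|U(t_0)\|_Y .
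$$
\end{lemma}

\begin{proof}
System \eqref{adjoint} reads $U_t+AU=\mathcal B(t)U$, where
$$
\mathcal B(t)U=\Big(\PP\big(P_1\psi-\textstyle\sum_j\psi_j\nabla a_j(t)\big),\ \nabla\times\varphi\Big).
$$
By \eqref{regtarget}, $\mathcal B$ is bounded in $C^1([0,\tau];\mathcal L(Y,X))$, uniformly in $t^*$ and $\tau$. With $I=[t_0,\tau]$, Lemma~\ref{energy} gives $\|U\|_{E(I)}\lesssim\|U(t_0)\|_Y$, which settles $k=1$. The function $R=(t-t_0)U_t$ satisfies
$$
R_t+AR=\mathcal BR+U_t+(t-t_0)\mathcal B'U,\qquad R(t_0)=0 .
$$
The same energy estimate gives $\|R\|_{E(I)}\lesssim\|U(t_0)\|_Y$; to justify it, apply it to the Galerkin approximations, which are $C^2$ in time, and pass to the limit. This bounds the second term of the statement and also $(t-t_0)\|U_t(t)\|_Y$.

Now apply \eqref{elliptic} to $AU=\mathcal BU-U_t$, first in $L^2$ and then in $H^1$, recalling that $a$ is bounded in $H^3(\Omega)$. We get
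$$
\|U(t)\|_{H^2(\Omega)}\lesssim\|U_t(t)\|_X+\|U(t)\|_Y,\qquad\|U(t)\|_{H^3(\Omega)}\lesssim\|U_t(t)\|_Y+\|U(t)\|_{H^2(\Omega)} .
$$
This settles $k=3$. The case $k=2$ follows from $\|U\|_{H^2(\Omega)}^2\lesssim\|U\|_{H^1(\Omega)}\|U\|_{H^3(\Omega)}$.
\end{proof}

\begin{lemma}\label{layer}
For all $U\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\varepsilon>0$,
$$
\|\nabla U\|_{L^2(\Omega)}\lesssim\|\Delta U\|_{L^2(\{\alpha>\varepsilon\})}+\varepsilon\|\Delta U\|_{L^2(\Omega)} .
$$
\end{lemma}

\begin{proof}
By \eqref{eta}, $\alpha\ge\eta\gtrsim\operatorname{dist}(\cdot,\partial\Omega)$. Hardy's inequality $\|U/\operatorname{dist}(\cdot,\partial\Omega)\|_{L^2(\Omega)}\lesssim\|\nabla U\|_{L^2(\Omega)}$ therefore gives $\|U\|_{L^2(\{\alpha\le\varepsilon\})}\lesssim\varepsilon\|\nabla U\|_{L^2(\Omega)}$. Splitting the integral below at $\alpha=\varepsilon$ and using Poincar\'e's inequality, we obtain
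$$
\|\nabla U\|_{L^2(\Omega)}^2=-\int_\Omega U\cdot\Delta U\lesssim\|\nabla U\|_{L^2(\Omega)}\Big(\|\Delta U\|_{L^2(\{\alpha>\varepsilon\})}+\varepsilon\|\Delta U\|_{L^2(\Omega)}\Big),
$$
as claimed.
\end{proof}

\end{document}
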